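# When Is Capacity Necessary for Learning? A Trichotomy of Loss Functions with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

In Haussler's decision theoretic model, every decision rule space of finite capacity is learnable. We ask for which loss functions the converse holds, and what replaces it when it fails. We answer both questions when the outcomes are finite in number and the actions form a compact set of loss vectors. The learner must return a rule from the given space and succeed on all finitely supported distributions.

There are three cases. Finite capacity is necessary for every space exactly when no mixture of actions is at least as good, at every outcome, as the better of two distinct actions. If such a mixture exists, empirical risk minimization fails on some learnable spaces. However, as long as no action is dominated by another, a space is learnable if and only if its optimal rules for noisy distributions have finite capacity. In that case empirical risk minimization with smoothed outcomes learns every learnable space, to an accuracy set by the amount of smoothing. If some action is dominated, learnability is not determined by the finite restrictions of the space, and it can be independent of ZFC.

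## 1. INTRODUCTION

Haussler (1992) extended PAC learning to arbitrary bounded loss functions. In his treatment the loss enters the sample size bounds through a pseudo metric on actions. This pseudo metric defines the *capacity* of a decision rule space $\mathcal H$. Finite capacity gives uniform convergence of empirical risks, and hence learning by empirical risk minimization.

For binary classification the implications can be reversed. For unrestricted losses they cannot (Shalev-Shwartz et al., 2010), and learnability can even be undecidable (Ben-David et al., 2019). In applications the loss is usually fixed before $\mathcal H$ is chosen, so two questions arise.

1. Can one tell from the loss alone whether finite capacity is necessary for learning?
2. When it is not, does some other capacity characterize learnability, and does some simple method learn every learnable space?

### 1.1. Overview of the Three Types of Loss

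Let the outcome space $Y$ have $K<\infty$ elements. After rescaling the loss $l$, we identify an action $a$ with its loss vector in $[0,1]^Y$, so that $a(y)=l(y,a)$. Throughout, the decision space $A\subseteq[0,1]^Y$ is nonempty and compact. Vectors are compared coordinatewise, and $a\wedge b$ is their coordinatewise minimum.

**Definition 1.** An action $a$ is *dominated* if $b\le a$ for some action $b\ne a$. Two distinct actions $a,b$ form a *hedged pair* if $c\le a\wedge b$ for some $c$ in the convex hull of $A$. The loss is of

- *type I* if there is no hedged pair;
- *type II* if there is a hedged pair but no dominated action;
- *type III* if there is a dominated action.

Thus a pair is hedged if some randomized action, chosen blindly, is as good as choosing between $a$ and $b$ after seeing the outcome. A dominated action and its dominator form a hedged pair, so the three types are disjoint.

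*1.1.1. Betting.* In a race with two horses, let the two straight bets have losses $(0,1)$ and $(1,0)$. Adding an overpriced split bet $(0.6,0.7)$ leaves the loss of type I. Adding a second one, $(0.7,0.6)$, makes it type II, because a fair coin toss between the straight bets loses $(0.5,0.5)$. Adding $(0.7,0.7)$ makes it type III.

*1.1.2. Classification.* Suppose that $A=Y$ and that only correct answers have zero loss. No mixture has zero loss at two outcomes, so the loss is of type I.

*1.1.3. Regression.* Haussler (1992, Section 5) treats the losses $|y-s|^q$, with $y\in\{0,1\}$ and $s\in[0,1]$, in the same way for all $q>0$. None of them has a dominated action. If $q\ge1$, convexity puts an action below every mixture, so a hedged pair would produce a dominated action. These losses are therefore of type I. If $q<1$, the predictions $2^{-1/q}$ and $1-2^{-1/q}$ are hedged by a fair coin toss between $0$ and $1$. These losses are of type II.

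### 1.2. Summary and Discussion of the Results

The table summarizes Theorems 1–4. They concern learners that return a member of $\mathcal H$ and must succeed on all finitely supported distributions.

| Type | Criterion for learnability | Empirical risk minimization on learnable spaces |
|---|---|---|
| I | Finite capacity | Always succeeds |
| II | Finite effective capacity | Can fail, but succeeds with smoothed outcomes |
| III | None in terms of finite restrictions | Can fail with any amount of smoothing |

To *smooth* an outcome is to replace it, with probability $\lambda$, by a uniformly random one. Success with smoothing means limiting excess risk at most $2\lambda$, for every fixed $\lambda>0$. The *effective capacity* counts only the rules that are optimal for some smoothed distribution. Each negative entry holds for every loss of its type, so both boundaries in the table are exact.

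The main result is Theorem 3, which covers types I and II. It also shows that for these losses a space is learnable as soon as the optimal empirical risk converges to the optimal risk, uniformly over distributions. Haussler's Lemma 1 uses this convergence together with a second hypothesis, that the rule returned does not overfit. With smoothing, the second hypothesis follows from the first.

Converses to uniform convergence are known for particular families of losses. They cover classification (Blumer et al., 1989; Ben-David et al., 1995), the quadratic and absolute losses (Bartlett et al., 1996; Alon et al., 1997), and "forgiving" losses with values in $\{0,1\}$ (Trauger et al., 2025). For finite outcome spaces, Theorems 1 and 2 determine the full range of such converses.

Shalev-Shwartz et al. (2010) characterized general learnability by the existence of a stable asymptotic empirical risk minimizer. Under its hypothesis on the loss, Theorem 3 replaces this existential condition by a covering number and supplies an explicit learner. Smoothing itself is a familiar device in neural net training (Szegedy et al., 2016).

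### 1.3. Overview of Methods Used

The proof of Theorem 3 turns overfitting into an ability to fit noise. Suppose that a learner tends to take action $a$ at an instance when it is in the sample, and action $b$ when it is not. If $b$ is not dominated, some outcome favors $b$ over $a$. We attach that outcome to unseen instances and mix them into the sample. A sequential coupling hides the inserted examples in the noise, so that the result is exactly an independent sample from the smoothed distribution. The learner's rule then fits this sample better than learnability permits.

The coupling is in the spirit of Marton (1986), and its error is controlled by an information bound like those of Xu and Raginsky (2017). Theorem 1 adapts a counting argument of Alon et al. (1997). Randomized guesses against a cost matrix also appear in the boosting theory of Bressan et al. (2025). Theorem 4 is a direct transfer of the theorem of Ben-David et al. (2019). For a recent independence result in another model, see Ben-David et al. (2026).

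### 1.4. Organization of the Paper

Section 2 defines learnability, smoothing, and the two capacities. Sections 3 and 4 establish the first boundary of the table. Sections 5 and 6 establish the second. Two technical lemmas are proved in the Appendix.

### 1.5. Notational Conventions

The instance space $X$ is an arbitrary set, and $\mathcal H$ is a nonempty family of functions from $X$ to $A$. All distributions on $X$ and on $Z=X\times Y$ have finite support, so no measurability conditions are needed.

We write $r_h(P)$ for the risk of $h$ and $\hat r_h(S)$ for its empirical risk on a sample $S$. Their infima over $\mathcal H$ are $r^*(P)$ and $\hat r^*(S)$. The *regret* of $h$ is $r_h(P)-r^*(P)$. For a distribution $\mu$ on $X$, put
$$\rho(a,b)=\max_y|a(y)-b(y)|,\qquad d_\mu(f,g)=\mathbf E_{x\sim\mu}\,\rho(f(x),g(x)).$$
The size of a smallest $\varepsilon$-cover of a family $\mathcal F$ is $\mathcal N(\varepsilon,\mathcal F,d_\mu)$.

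## 2. LEARNING, SMOOTHING, AND EFFECTIVE CAPACITY

**Definition 2.** Let $R(m)$ be the infimum, over all maps from $Z^m$ to $\mathcal H$, of the worst case expected regret. The space $\mathcal H$ is *learnable* if $R(m)\to0$.

Since the loss is bounded, this is equivalent to Haussler's Definition 1 with his regret functions $L_\varepsilon$, for our class of distributions.

**Definition 3.** For $0\le\lambda\le1$, the distribution $P^\lambda$ is obtained from $P$ by replacing the outcome, with probability $\lambda$, by a uniform element of $Y$. Put
$$l^\lambda(y,a)=(1-\lambda)a(y)+\frac{\lambda}{K}\sum_{y'}a(y'),$$
and let $\hat r^\lambda_h(S)$ be the empirical risk for $l^\lambda$. A *$\lambda$-minimizer* is a method that, given $n$ examples $S$, returns a rule $h\in\mathcal H$ with $\hat r^\lambda_h(S)$ within $1/n$ of the infimum.

A $0$-minimizer is an ordinary empirical risk minimizer. Smoothing changes every true or empirical risk by at most $\lambda$.

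**Definition 4.** Let $\mathcal H_\mu$ be the closure of the set of restrictions of $\mathcal H$ to the support of $\mu$. Let $\mathcal O_\lambda(\mu)$ consist of those $h\in\mathcal H_\mu$ such that $r_h(P^\lambda)=r^*(P^\lambda)$ for some $P$ with marginal $\mu$. The *capacity* and the *effective capacity* of $\mathcal H$ are
$$\mathcal C(\varepsilon)=\sup_\mu\mathcal N(\varepsilon,\mathcal H,d_\mu),\qquad \mathcal C_\lambda(\varepsilon)=\sup_\mu\mathcal N(\varepsilon,\mathcal O_\lambda(\mu),d_\mu).$$

Passing to the compact set $\mathcal H_\mu$ ensures that infima are attained and does not change their values.

We measure the bias of the optimal empirical risk by
$$\omega(k)=\sup_P\big(r^*(P)-\mathbf E_{S\sim P^k}\,\hat r^*(S)\big).$$
When $P$ and $\lambda$ are fixed, we abbreviate
$$u_k=\mathbf E_{T\sim(P^\lambda)^k}\,\hat r^*(T),\qquad v_k=\mathbf E_{S\sim P^k}\inf_h\hat r^\lambda_h(S).$$
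Then
$$r^*(P^\lambda)-\omega(k)\le u_k\le v_k\le v_{k+1}\le r^*(P^\lambda).\tag{1}$$
The last three inequalities hold because an average of infima is at most the infimum of the averages. The averages are taken over the noise, over the choice of one example to omit, and over the sample, respectively.

The next lemma is a version of a result of Shalev-Shwartz et al. (2010).

**Lemma 1.** *For all $m$ and $k$, $\omega(k)\le R(m)+m/k$. In particular, $\omega(k)\to0$ if $\mathcal H$ is learnable.*

*Proof.* Take a method with worst case expected regret $R$ on $m$ examples. Draw $S\sim P^k$, choose $m$ of its indices uniformly with replacement, and run the method on the chosen examples to get $h$. Its guarantee for the empirical distribution of $S$ gives $\mathbf E\hat r_h(S)\le\mathbf E\hat r^*(S)+R$. Given the indices, the unchosen examples are independent of $h$. Hence $\mathbf E\hat r_h(S)\ge r^*(P)-m/k$. ∎

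## 3. LOSSES WITH NO HEDGED PAIR

Infinite capacity forces approximate shattering by a single pair of actions. The following lemma is proved in Section 8.1.

**Lemma 2.** *Suppose that $\mathcal C(\varepsilon)=\infty$ and $0<\theta\le\varepsilon/2$. Then there are $a,b\in A$ with $\rho(a,b)>\varepsilon/2$ such that, for every $d$, some set of $d$ instances has the following property. Every assignment of $a$'s and $b$'s to these instances is matched within $\theta$, at each of them, by a rule in $\mathcal H$.*

**Theorem 1.** *Let the loss be of type I. Then $\mathcal H$ is learnable if and only if $\mathcal C(\varepsilon)<\infty$ for all $\varepsilon>0$. In that case the worst case expected regret of every $0$-minimizer tends to zero.*

*Proof.* Finite capacity gives uniform convergence by Theorem 9 of Haussler (1992). This proves sufficiency and the last assertion.

For necessity, the minimax theorem gives
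$$\Gamma(a,b):=\min_{c\in\operatorname{conv}A}\max_y\,(c-a\wedge b)(y)=\max_\nu\min_{c\in A}\,\langle\nu,c-a\wedge b\rangle,$$
where $\nu$ ranges over distributions on $Y$. The function $\Gamma$ is continuous, and it is positive for $a\ne b$ because no pair is hedged.

Suppose that $\mathcal C(\varepsilon)=\infty$. By compactness there is $g>0$ with $\Gamma(a,b)\ge g$ whenever $\rho(a,b)\ge\varepsilon/2$. Apply Lemma 2 with $\theta=\min(g,\varepsilon)/2$, and let $\nu$ attain $\Gamma(a,b)$ for the resulting pair. Under $P$, let the instance be uniform on the $d$ points of the lemma, and let the outcome be independent of it with law $\nu$. Then
$$r^*(P)\ge\langle\nu,a\wedge b\rangle+g.$$

A sample of size $k$ has distinct instances with probability at least $1-k^2/d$. When it does, some rule is within $\theta$ of the better of $a$ and $b$ on every example. Therefore
$$\mathbf E\hat r^*(S)\le\langle\nu,a\wedge b\rangle+g/2+k^2/d.$$
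Letting $d\to\infty$ gives $\omega(k)\ge g/2$ for every $k$. By Lemma 1, $\mathcal H$ is not learnable. ∎

## 4. LEARNABLE SPACES ON WHICH EMPIRICAL RISK MINIMIZATION FAILS

One hedged pair is enough to destroy the conclusions of Theorem 1.

**Theorem 2.** *Let the loss be of type II or III, and let $\psi(m)\to0$. There are a learnable space $\mathcal H$ on a countable set $X$ and a constant $g>0$ such that, for all sufficiently large $m$:*

1. *$R(m)>\psi(m)$;*
2. *for some $P$, every $0$-minimizer has regret at least $g/4$ with probability at least $1/2$.*

*In particular, $\mathcal C(\varepsilon)=\infty$ for some $\varepsilon$. For type III, the space can be chosen so that part 2 holds for every $\lambda$-minimizer, $0\le\lambda\le1$.*

*Proof.* Take $a\ne b$ in $A$ and $c\in\operatorname{conv}A$ with $c\le a\wedge b$. Name the pair so that $b(y)<a(y)$ for some $y$. Among such outcomes, let $y_0$ maximize
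$$\frac{a(y)-b(y)}{a(y)-c(y)},$$
and let $s\in(0,1]$ be the maximum. Then $c^*=sc+(1-s)a$ satisfies
$$c^*\le a\wedge b,\qquad c^*(y_0)=b(y_0).$$
Put $g=a(y_0)-b(y_0)$.

Write $c^*$ as a mixture of distinct actions $a_1,\dots,a_p$, a list that we take to include $a$. Move slightly toward $a$ and round the weights. This gives mixtures $c_j\to c^*$ of the same actions, with rational weights, such that
$$0<e_j:=c_j(y_0)-b(y_0)\le g/4.$$

*The space.* Let $n_j$ be a multiple of the denominators of these weights, to be fixed below. Let $X$ be the disjoint union of the sets $X_j=\mathbb Z_{n_j}\times\{0,1\}$. Choose $w_j:\mathbb Z_{n_j}\to\{a_1,\dots,a_p\}$ with average $c_j$, such that each action occupies an interval. Define two finite families of rules, all equal to $a$ outside $X_j$.

- The family $\mathcal G_j$ has one rule for each $t\in\mathbb Z_{n_j}$. It maps $(i,0)$ and $(i,1)$ to $w_j(i+t)$.
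- The family $\mathcal F_j$ has one rule for each $\sigma:\mathbb Z_{n_j}\to\{0,1\}$. It equals $b$ on the graph of $\sigma$ and $a$ elsewhere.

Let $\mathcal G=\bigcup_j\mathcal G_j$ and $\mathcal H=\mathcal G\cup\bigcup_j\mathcal F_j$.

For $a_i\ne a$, the sets on which members of $\mathcal G$ take the value $a_i$ are cyclic intervals in the blocks $X_j$. They form a class of VC dimension at most $3$. Thus $\mathcal G$ has at most $(m+1)^{3p}$ restrictions to $m$ points. By Theorem 3 of Haussler (1992), its empirical risks converge uniformly at a rate that does not depend on the $n_j$.

We can therefore choose $m_1<m_2<\cdots$ so that the following hold for all $m\ge m_j$:

- $\psi(m)<e_j$ and $1/m<e_j/(2K)$;
- for every $P$, with probability at least $3/4$, all empirical risks in $\mathcal G$ are within $e_j/2$ of the true risks.

Finally, take $n_j\ge4m_{j+1}^2$.

*Learnability.* The average of the rules in $\mathcal G_j$ equals $c_j$ on $X_j$ and $a$ elsewhere. Every rule in $\mathcal F_j$ is at least $c^*$ on $X_j$. Hence, for every $P$, the best risk in $\mathcal G_j$ exceeds the best risk in $\mathcal F_j$ by at most $\rho(c_j,c^*)$.

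Uniform convergence holds for $\mathcal G\cup\mathcal F_1\cup\dots\cup\mathcal F_J$. Minimizing empirical risk over this subfamily gives
$$\limsup_m R(m)\le\sup_{j>J}\rho(c_j,c^*).$$
The right side tends to zero as $J\to\infty$.

*Part 1.* Let $m_j\le m<m_{j+1}$. Choose $\sigma$ uniformly at random, and let $P$ be uniform on its graph, with outcome $y_0$. Then $r^*(P)\le b(y_0)$. Rules in $\mathcal G_j$ have risk $b(y_0)+e_j$, and rules from other blocks have risk $b(y_0)+g$.

The sample leaves at least half the values of $\sigma$ unseen. Given the sample, any rule in $\mathcal F_j$ therefore has expected risk at least $b(y_0)+g/4$. Hence $R(m)\ge e_j>\psi(m)$.

*Part 2.* For the same $m$, let $P$ be uniform on $X_j$, with outcome $y_0$. With probability at least $1/2$, the sampled first coordinates are distinct and the empirical risks in $\mathcal G$ are within $e_j/2$ of the true risks.

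On this event some rule in $\mathcal F_j$ has empirical risk $b(y_0)$. Every rule outside $\mathcal F_j$ has empirical risk at least $b(y_0)+e_j/2$. A $0$-minimizer must then return a member of $\mathcal F_j$. All these rules have true risk $b(y_0)+g/2$, and so have regret at least $g/2-e_j\ge g/4$.

For type III, take $b\le a$ and $c=b$, and use only the actions $a$ and $b$. On samples with outcome $y_0$, smoothing multiplies all differences of empirical risks by a common factor of at least $1/K$. Since $1/m<e_j/(2K)$, the same argument applies to every $\lambda$. ∎

## 5. LOSSES WITH NO DOMINATED ACTION

We now come to the main result.

**Theorem 3.** *Let the loss be of type I or II. For every $X$ and $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ is learnable.*
2. *$\omega(k)\to0$.*
3. *For every $\lambda\in(0,1]$, the worst case expected regret of every $\lambda$-minimizer has upper limit at most $2\lambda$.*
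4. *$\mathcal C_\lambda(\varepsilon)<\infty$ for all $\lambda\in(0,1]$ and $\varepsilon>0$.*

### 5.1. The Relabeling Lemma

Let
$$\Delta(a,b)=\max_y\big(a(y)-b(y)\big)$$
be the largest saving that can result from taking $b$ in place of $a$. With no dominated action, $\Delta(a,b)>0$ whenever $a\ne b$. By compactness, for every $\varepsilon>0$ there is $\kappa\ge1$ such that
$$\rho(a,b)\le\varepsilon+\kappa\,\Delta(a,b)\qquad\text{for all }a,b\in A.\tag{2}$$
If $A$ is finite we may take $\varepsilon=0$. This inequality is our only use of the hypothesis on the loss.

**Lemma 3.** *Assume (2), and let $A$ contain a $\theta$-cover of itself with $N$ elements. Let $0<\lambda\le1$ and $n\ge2k$. Let $P$ have marginal $\mu$, and let $S\sim P^n$. Let $h$ be any random element of $\mathcal H_\mu$ that takes finitely many values, possibly depending on $S$. Put*
$$\gamma=2\theta+2\sqrt{\frac{2k\ln N}{n}},\qquad \beta=\varepsilon+\frac{\kappa K}{\lambda}\Big(\mathbf E\hat r^\lambda_h(S)-u_k+\gamma\Big).$$
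*Then the following hold.*

*(a) $\mathbf Er_h(P^\lambda)\le\mathbf E\hat r^\lambda_h(S)+\beta+\gamma$.*

*(b) There is a random list of at most $N^{2k}$ functions into $[0,1]^Y$, conditionally independent of $h$ given $S$, whose expected $d_\mu$-distance from $h$ is at most $2\beta+\theta$.*

The distance to a list means the distance to its nearest member. The proof is in Section 8.2.

### 5.2. Proof of Theorem 3

Lemma 1 gives $1\Rightarrow2$. Also $3\Rightarrow1$, since $\lambda$ is arbitrary.

*Proof of $2\Rightarrow3$.* Let $h$ be the output of a $\lambda$-minimizer on $n$ examples. By (1),
$$\mathbf E\hat r^\lambda_h(S)\le r^*(P^\lambda)+1/n\le u_k+\omega(k)+1/n.$$
Apply Lemma 3(a), and pass from $P^\lambda$ to $P$ at a cost of $2\lambda$. This gives
$$\mathbf Er_h(P)-r^*(P)\le2\lambda+\varepsilon+\frac{\kappa K}{\lambda}\Big(\omega(k)+\frac1n+\gamma\Big)+\gamma+\frac1n.\tag{3}$$
The right side does not depend on $P$. Let $n\to\infty$, then $k\to\infty$ and $\theta\to0$, and finally $\varepsilon\to0$.

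*Proof of $2\Rightarrow4$.* Fix $\lambda$ and $\delta>0$. Put $\varepsilon=\delta/100$ and take $\kappa$ from (2). Choose $\eta,\theta>0$ and $k$ so that
$$\frac{\kappa K}{\lambda}\big(\eta+\omega(k)+3\theta\big)\le\varepsilon.$$
Then choose $n\ge2k$ so that $\gamma\le3\theta$ and $\omega(n)\le\eta/4$.

Fix $\mu$. Say that $h\in\mathcal H_\mu$ *fits* a sample $S$ of size $n$ if $\hat r^\lambda_h(S)$ is within $\eta$ of the minimum. Call $S$ *crowded* if it is fitted by $2N^{2k}$ rules at pairwise $d_\mu$-distance greater than $\delta$. Both notions depend only on $S$ and $\mu$.

We claim that, for every $P$ with marginal $\mu$, a sample is crowded with probability less than $1/4$. Suppose not. On crowded samples let $h$ be uniform on such a set of rules, and on other samples let it be a minimizer. Then (1) gives $\beta\le2\varepsilon$, so the list of Lemma 3(b) has expected distance at most $5\varepsilon$ from $h$. On the other hand, each member of the list is within $\delta/2$ of at most one of the separated rules. The expected distance is therefore at least
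$$\frac14\cdot\frac12\cdot\frac\delta2>5\varepsilon.$$
This contradiction proves the claim.

Now let $h_1,\dots,h_L\in\mathcal O_\lambda(\mu)$ be at pairwise distance greater than $\delta$, with $h_j$ optimal for $P_j^\lambda$. For $S_j\sim P_j^n$, (1) gives
$$\mathbf E\big(\hat r^\lambda_{h_j}(S_j)-\inf_h\hat r^\lambda_h(S_j)\big)\le\omega(n)\le\eta/4.$$
By Markov's inequality and the claim, with probability at least $1/2$ the sample $S_j$ is fitted by $h_j$ and is not crowded.

All the $P_j$ have marginal $\mu$, so we may generate the $S_j$ from one common sequence of instances. In some realization, at least $L/2$ of the $h_j$ fit an uncrowded sample on that sequence. There are only $K^n$ such samples, and each is fitted by fewer than $2N^{2k}$ of the $h_j$. Thus $L\le4K^nN^{2k}$.

A maximal separated set is a cover, and this bound does not depend on $\mu$. Hence $\mathcal C_\lambda(\delta)<\infty$.

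*Proof of $4\Rightarrow2$.* Fix $\lambda>0$. We first show that
$$v_k-u_k\to0\quad\text{uniformly in }P.\tag{4}$$

Draw $S\sim P^k$, and obtain $T\sim(P^\lambda)^k$ by applying independent noise to its outcomes. Let $\hat\mu$ be the empirical distribution of their common instances. For $0<\delta\le1$, choose a $\delta$-cover of $\mathcal O_\delta(\hat\mu)$ of size at most $\mathcal C_\delta(\delta)$, depending only on $\hat\mu$.

A minimizer of $\hat r^\delta_h(T)$ over $\mathcal H_{\hat\mu}$ belongs to $\mathcal O_\delta(\hat\mu)$. The member $f$ of the cover nearest to it satisfies
$$\hat r_f(T)\le\hat r^*(T)+3\delta,\qquad \hat r^\lambda_f(S)\ge\inf_h\hat r^\lambda_h(S)-\delta.$$
Given $S$, the empirical risk on $T$ of any fixed function is an average of $k$ independent variables in $[0,1]$. Its mean is the smoothed empirical risk of that function on $S$. Hoeffding's maximal inequality, applied to the cover, now gives
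$$v_k-u_k\le4\delta+\sqrt{\frac{\ln\mathcal C_\delta(\delta)}{2k}}.$$
This proves (4).

Next fix $\varepsilon>0$, take $\kappa$ from (2), and put $\zeta=\varepsilon\lambda/(\kappa K)$ and $\theta=\zeta/4$. By (4), choose $k_0$ so that $v_k-u_k\le\zeta$ for all $k\ge k_0$ and all $P$. Choose an integer $B\ge2$ with $2\sqrt{2\ln N/B}\le\zeta/2$. Let $k_j=B^jk_0$ and $J=\lceil1/\zeta\rceil$.

For each $P$, the sequence $v_k$ is nondecreasing and lies in $[0,1]$. Hence $v_{k_{j+1}}-v_{k_j}\le\zeta$ for some $j<J$. Apply Lemma 3(a) with $k=k_j$ and $n=k_{j+1}$, taking $h$ to minimize $\hat r^\lambda_h(S)$ over $\mathcal H_\mu$. Here
$$\gamma\le\zeta,\qquad \mathbf E\hat r^\lambda_h(S)-u_k\le2\zeta,\qquad \beta\le4\varepsilon.$$
Consequently $r^*(P^\lambda)\le v_{k_{j+1}}+5\varepsilon\le v_k+5\varepsilon$ for every $k\ge k_J$.

The number $k_J$ does not depend on $P$. Removing the smoothing on both sides gives $\omega(k)\le5\varepsilon+2\lambda$ for all $k\ge k_J$. Since $\varepsilon$ and $\lambda$ are arbitrary, $\omega(k)\to0$. ∎

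### 5.3. A Sample Size Bound

For finitely many actions, the sample size needed by smoothing is linear in that of the best method, taken at a finer accuracy.

**Corollary 1.** *Let $2\le|A|<\infty$, with no dominated action, and put $\kappa=\max_{a\ne b}\rho(a,b)/\Delta(a,b)$. Suppose that $R(m)\le\alpha^2$, where $0<\alpha\le1$. Then every $\alpha$-minimizer has expected regret at most $10\kappa K\alpha$ whenever*
$$n\ge\frac{6m\ln|A|}{\alpha^6}.$$

*Proof.* In (3) take $\varepsilon=\theta=0$, $N=|A|$, $\lambda=\alpha$, and $k=\lceil m/\alpha^2\rceil$. Then $n\ge2k$, $\gamma\le2\alpha^2$, and $1/n\le\alpha^2$. Lemma 1 gives $\omega(k)\le2\alpha^2$. The right side of (3) is at most $2\alpha+5\kappa K\alpha+3\alpha^2\le10\kappa K\alpha$. ∎

## 6. LOSSES WITH A DOMINATED ACTION

Theorem 2 shows that smoothing can fail for every loss of type III. We now show that no criterion based on finite restrictions can work for these losses.

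We use the following theorem of Ben-David et al. (2019). Consider methods that map a sample from a finitely supported distribution $\mu$ on $X$ to a finite set $F\subseteq X$. There is such a method with $\sup_\mu\mathbf E(1-\mu(F))\to0$ if and only if $|X|<\aleph_\omega$.

**Theorem 4.** *Let $b\le a$ be distinct actions, and let $X$ be infinite. Let $\mathcal H$ consist of the rules $h_F$ that equal $b$ on a finite set $F$ and $a$ elsewhere. Then $\mathcal H$ satisfies conditions 2 and 4 of Theorem 3, but it is learnable if and only if $|X|<\aleph_\omega$. For $X=[0,1]$, its learnability is independent of ZFC, provided ZFC is consistent.*

*Proof.* On any finite set, the restrictions of $\mathcal H$ are all the functions into $\{a,b\}$. The constant $b$ is always optimal, so $\omega(k)=0$. For $\lambda>0$ it is the only member of $\mathcal O_\lambda(\mu)$, so $\mathcal C_\lambda(\varepsilon)=1$.

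If $P$ has marginal $\mu$, the regret of $h_F$ is at most $1-\mu(F)$. Choose $y_0$ with $b(y_0)<a(y_0)$. When the outcome is always $y_0$, the regret equals
$$\big(a(y_0)-b(y_0)\big)\big(1-\mu(F)\big).$$
Learning $\mathcal H$ is thus equivalent to the problem of Ben-David et al. Finally, both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}>\aleph_\omega$ are consistent with ZFC if ZFC is consistent. ∎

The spaces obtained from $|X|=\aleph_0$ and $|X|=\aleph_\omega$ have the same finite restrictions, up to the names of the instances. Only the first is learnable.

## 7. CONCLUSION

For finitely many outcomes and a compact decision space, two conditions on pairs of actions determine how much of the classical theory survives. Without hedged pairs, Haussler's capacity characterizes learnability. Without dominated actions, effective capacity characterizes it, and smoothing repairs empirical risk minimization. Neither hypothesis can be weakened.

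We have treated only finitely supported distributions, and only learners that return a member of $\mathcal H$. For infinite outcome spaces the uniform noise would need a replacement. We have not optimized the powers of $\alpha$ in Corollary 1, and we do not know whether the passage from accuracy $\alpha^2$ to accuracy $\alpha$ is necessary.

## 8. APPENDIX

### 8.1. Proof of Lemma 2

Partition $A$ into $N$ cells of diameter at most $\theta$. Call an ordered pair of cells *far* if it contains actions $a$ and $b$, one in each cell, with $\rho(a,b)>\varepsilon/2$. The two cells of a far pair are distinct.

For every $L\ge2$ there are a distribution $\mu$ and $L$ rules at pairwise $d_\mu$-distance greater than $\varepsilon$. Any two of them differ by more than $\varepsilon/2$ on a set of measure greater than $\varepsilon/2$. Put $n=\lceil(4/\varepsilon)\ln L\rceil$. By random sampling and a union bound, some set of at most $n$ instances separates every two of the rules by more than $\varepsilon/2$.

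A *configuration* is a subset of these instances with a far pair of cells attached to each. A family *shatters* it if every choice of one cell from each attached pair is realized by a member of the family.

We claim that any $(3nN^2)^j$ or more of the $L$ rules shatter at least $2^j$ configurations. For $j=0$, use the empty configuration.

For the inductive step, group the rules into disjoint pairs. The number of pairs is at least a third of the number of rules. Assign to each pair a separating instance and the far pair of cells taken there. At least $(3nN^2)^{j-1}$ pairs receive the same instance $x$ and the same cells $(C,C')$.

The rules taking cell $C$ at $x$ shatter at least $2^{j-1}$ configurations, and so do those taking $C'$. None of these configurations involves $x$. If both subfamilies shatter a configuration, their union also shatters its extension by $x$ and $(C,C')$. The two counts therefore add, which proves the claim.

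At most $(nN^2+1)^d$ configurations have $d$ or fewer instances. As $L\to\infty$, the claim applies with $j$ of order $n/\ln n$, so $2^j$ exceeds every fixed power of $n$. Thus arbitrarily large configurations are shattered.

There are finitely many far pairs, so one of them is attached to arbitrarily many instances of a shattered configuration. Take $a$ and $b$ to be actions witnessing that this pair is far. ∎

### 8.2. Proof of Lemma 3

Let $g$ be obtained from $h$ by rounding each action to the $\theta$-cover. Reorder $S=(z_1,\dots,z_n)$ by an independent uniform permutation. This changes no empirical risk, and it makes the joint law of $(S,h)$ invariant under permutations of the examples.

Write $z_i=(x_i,y_i)$. Draw further instances $x'_1,\dots,x'_k$ from $\mu$, independently of each other and of everything else. For $i\le k$, define the *history*
$$W_i=\big(z_j,\ x'_j,\ g(x_j),\ g(x'_j)\big)_{j<i}.$$
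Put $t=\lambda/K$ and $\tau=\sqrt{2k\ln N/n}$.

*Step 1: The history says little about the next example.* Let $P_i$ be the conditional law of $z_i$ given $W_i$, and let $\tau_i$ be its total variation distance from $P$. Split $W_i$ into the list $V$ of its $2(i-1)$ actions and the remainder $U$.

Given $U$, the examples $z_i,\dots,z_n$ are independent with law $P$. Their mutual informations with $V$ therefore satisfy
$$\sum_{j=i}^nI(z_j;V\mid U)\le I(z_i,\dots,z_n;V\mid U)\le2k\ln N.$$
The terms on the left are equal by symmetry, and there are at least $n/2$ of them. The first is the expected Kullback–Leibler divergence $\mathbf E\,\mathrm{KL}(P_i\|P)$. Pinsker's and Jensen's inequalities give
$$\mathbf E\tau_i\le\tau.\tag{5}$$

*Step 2: An auxiliary experiment.* Given $W_i$, draw $z=(x,y)$ from $P$. Then draw two actions independently:

- $a_i$ from the law of $g(x_i)$ given $W_i$ and $z_i=z$, using any fixed action if $P_i(z)=0$;
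- $b_i$ from the law of $g(x)$ given $W_i$, with $x$ treated as a fixed point.

Thus $a_i$ imitates the action on a training example, and $b_i$ imitates the action on an unseen instance. By (5), symmetry, and the rounding bound,
$$\mathbf E\,l^\lambda(y,a_i)\le\mathbf E\hat r^\lambda_h(S)+\theta+\tau,\qquad \mathbf E\,l^\lambda(y,b_i)=\mathbf Er_g(P^\lambda).\tag{6}$$

For each pair of actions fix an outcome $y(a,b)$ attaining $\Delta(a,b)$. Form a triple $(x,\tilde y,c)$ as follows.

- With probability $1-\lambda$, take $\tilde y=y$ and $c=a_i$.
- Otherwise draw $\tilde y$ uniformly from $Y$. Take $c=b_i$ if $\tilde y=y(a_i,b_i)$, and take $c=a_i$ if not.

Let $\Pi_i$ be the law of this triple given $W_i$. It has three properties.

First, $(x,\tilde y)$ has law $P^\lambda$, whatever the history.

Second, the branch that selects $b_i$ has probability $t$, independently of $(z,a_i,b_i)$. So the law of $(x,c)$ is the mixture of the laws of $(x,a_i)$ and $(x,b_i)$ with weights $1-t$ and $t$.

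Third, that branch saves exactly $\Delta(a_i,b_i)$. Hence
$$\mathbf E\,l(\tilde y,c)=\mathbf E\,l^\lambda(y,a_i)-t\,\mathbf E\Delta(a_i,b_i).\tag{7}$$

*Step 3: Coupling the experiment to the actual rule.* At stage $i$, toss a fresh coin. Select the pair $(x'_i,g(x'_i))$ with probability $t$, and the pair $(x_i,g(x_i))$ otherwise.

Given $W_i$, the first pair has exactly the law of $(x,b_i)$. The law of the second is within $\tau_i$ of that of $(x,a_i)$. By the second property, the law of the selected pair is within $\tau_i$ of the $(x,c)$-marginal of $\Pi_i$.

Use a maximal coupling to generate a pair with this marginal law from the selected pair. Then draw an outcome from its conditional law under $\Pi_i$. This produces a triple $(\tilde x_i,\tilde y_i,\tilde c_i)$ with conditional law $\Pi_i$, using only $W_i$, the selected pair, and fresh randomness. By (5),
$$\Pr\big(\tilde c_i\ne g(\tilde x_i)\big)\le\tau.$$

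The earlier triples are functions of $W_i$ and of auxiliary randomness independent of the data and of $h$. Conditioning on them as well therefore leaves the law $\Pi_i$ unchanged. By the first property, the sample
$$T=\big((\tilde x_1,\tilde y_1),\dots,(\tilde x_k,\tilde y_k)\big)$$
has law exactly $(P^\lambda)^k$.

Since $\hat r^*(T)\le\hat r_h(T)$, equations (6) and (7) give
$$u_k\le\theta+\tau+\frac1k\sum_i\mathbf E\,l(\tilde y_i,\tilde c_i)\le\mathbf E\hat r^\lambda_h(S)+\gamma-\frac tk\sum_i\mathbf E\Delta(a_i,b_i).$$
Together with (2), this shows that for some $i$,
$$\mathbf E\rho(a_i,b_i)\le\beta.\tag{8}$$

*Step 4: The two conclusions.* Fix this $i$. By (6) and (8),
$$\mathbf Er_h(P^\lambda)\le\theta+\mathbf E\,l^\lambda(y,b_i)\le\mathbf E\hat r^\lambda_h(S)+\beta+2\theta+\tau.$$
This proves (a).

For (b), let $f(x)=\mathbf E(g(x)\mid W_i)$. In the experiment of Step 2, let $b'_i$ be a second, conditionally independent draw from the law of $b_i$. Convexity of the norm and the triangle inequality give
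$$\mathbf E\,d_\mu(g,f)=\mathbf E\rho(b_i,f(x))\le\mathbf E\rho(b_i,b'_i)\le2\,\mathbf E\rho(a_i,b_i)\le2\beta.$$
Hence $\mathbf E\,d_\mu(h,f)\le2\beta+\theta$.

Let the list consist of the functions $f$ obtained by keeping $U$ fixed and letting $V$ range over its possible values. It has at most $N^{2k}$ members and contains the actual $f$. It depends only on $S$, the permutation, and the instances $x'_j$, so it is conditionally independent of $h$ given $S$. ∎
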